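# A short proof of the MEM limit theorems for exchangeable amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Csiszár, Gamboa and Gassiat determined the limits of the Bayesian and the Maximum Entropy on the Mean (MEM) solutions of a generalized moment problem under an exchangeable default model. Their proof rests on large deviations principles in a space of measures. We prove both theorems without such principles, from a convex maximization in $\mathbb R^k$ and the inequalities of Chebyshev and Jensen. The hypotheses are unchanged: compact pixel and parameter spaces, continuous and linearly independent moment functions, amplitude distributions with common support endpoints and finite, jointly continuous logarithmic moment generating functions, a constraint qualification and, in the Bayesian case, a constraint set with interior points. The proof also gives an approximation in conditional mean, and extends the MEM theorem from point constraints to closed convex ones.

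**Keywords**

Maximum entropy on the mean, moment problems, exchangeability, conditional limit theorems, exponential tilting.

## I. Introduction

Suppose that a signed measure $G$ on a set $V$ is observed only through $k$ generalized moments, so that the available information is

$$\int_V\varphi\,dG\in\mathcal K, \tag{I.1}$$

with $\varphi:V\to\mathbb R^k$ and $\mathcal K\subset\mathbb R^k$ closed and convex. The MEM method [3], [5] chooses among the solutions by placing random amplitudes $Y_i$ at pixels $t_i\in V$ and forming

$$\nu_n=\frac1n\sum_{i=1}^nY_i\delta_{t_i}. \tag{I.2}$$

The default distribution of the amplitudes is updated either by conditioning on $\nu_n$ satisfying (I.1), or by minimizing I-divergence subject to the mean of $\nu_n$ satisfying (I.1). The updated means of $\nu_n$ are the Bayesian and the MEM estimates, respectively.

Gamboa and Gassiat [5] treated i.i.d. amplitudes. Csiszár, Gamboa and Gassiat [2] treated exchangeable ones, which are i.i.d. given a random parameter $T$, and found a selection criterion that may be non-convex. Our subject is this main result of [2], consisting of Theorem IV.1 (Bayes) and Theorem IV.2 (MEM) there.

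The proof in [2] obtains a large deviations principle (L.D.P.) for $\nu_n$ from the abstract Gärtner-Ellis-Baldi theorem and the mixture theorem of Dinwoodie and Zabell [4]. Varadhan's theorem then gives a second L.D.P. under the MEM distribution. The conclusions follow from a conditioning lemma, exponential tightness and uniform integrability estimates, and duality theory for integral functionals. None of these is used below.

Instead, we keep $T$ as a random variable and compare $\nu_n$ with $G_T$, where $G_\vartheta$ is the solution that belongs to the i.i.d. model with parameter $\vartheta$. A likelihood ratio has expectation 1 even when the tilt is chosen as a function of $T$. Jensen's inequality, applied to two such ratios, gives the single estimate (B.4). That estimate both locates $T$ and shows that $\nu_n-G_T$ is small in conditional mean. The MEM estimate has a closed form in which we pass to the limit directly. All that remains of large deviations is Cramér's change of measure, used once to bound the probability of the conditioning event from below.

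Several ingredients are classical. Comparing a distribution conditioned on a convex set with a tilted one is the method of Ney's dominating points [8] and of Csiszár [1]; see Meda [7] for conditional weak laws. Gozlan [6] used transportation-type arguments for (I.2) with i.i.d. amplitudes and thin constraints. For empirical distributions on a finite alphabet, Polson and Zantedeschi [9] project each de Finetti component and mix over the posterior, which is close in spirit to our use of $G_T$; their estimates rely on the method of types. The exponential form of the MEM distribution and the convergence of its parameter, reproved in Appendix C, are steps taken from [2].

Section II fixes the model and states two convex lemmas. Section III states the theorems. The proofs are in the Appendices.

As an illustration, let $V=\{1,\dots,d\}$, the pixel $j$ having limiting frequency $p_j>0$. Then $G_\vartheta$ is the vector $g$ that minimizes $\sum_jp_j\gamma_\vartheta(g_j/p_j)$ subject to (I.1), where $\gamma_\vartheta$ is the Cramér transform of the amplitude distribution. Under the hypotheses of Theorem III.1, and given that $\nu_n$ satisfies (I.1), the expected Euclidean distance between $\nu_n$ and $G_T$ tends to 0. Moreover, $T$ concentrates near those $\vartheta$ for which the above minimum is least.

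## II. The model and its convex dual

### A. Default model

We write $G(f)=\int f\,dG$ and $\varphi_v=\langle v,\varphi\rangle$, and abbreviate probability measure to p.m. The space $\mathcal M(V)$ of finite signed measures has the weak topology, generated by the maps $G\mapsto G(f)$, $f\in C(V)$. The feasible set is $S=\{G:G(\varphi)\in\mathcal K\}$.

The pixels are deterministic, and $P_n=\frac1n\sum_{i=1}^n\delta_{t_i}$ converges weakly to a p.m. $P$. The parameter $T$ has distribution $\mu$ on a set $\Theta$. Given $T=\vartheta$, the $Y_i$ are i.i.d. with distribution $F_\vartheta$. Thus $(Y_1,\dots,Y_n)$ has distribution $F_n=\int F_\vartheta^{\otimes n}d\mu(\vartheta)$. Put

$$\psi_\vartheta(\tau)=\log\int e^{\tau y}dF_\vartheta(y),\qquad\gamma_\vartheta(y)=\sup_\tau\,[\tau y-\psi_\vartheta(\tau)].$$

The following hypotheses of [2] are assumed throughout. The first two keep their original labels.

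**(H1)** $V$ is compact metric, $P$ has full support, and the components of $\varphi$ are continuous and linearly independent.

**(H3)** $\Theta$ is compact metric and $\mu$ has full support. The convex hull of the support of $F_\vartheta$ has endpoints $a<b$, possibly infinite, that do not depend on $\vartheta$. The function $\psi_\vartheta(\tau)$ is finite and continuous on $\Theta\times\mathbb R$.

**(CQ)** Some $g_0P\in S$ satisfies $a<g_0<b$ $P$-a.s.

Define

$$\mathcal I_\vartheta(G)=\int\gamma_\vartheta\Big(\frac{dG}{dP}\Big)dP\ \text{ if }G\ll P,\qquad\mathcal I_\vartheta(G)=+\infty\ \text{ otherwise}.$$

As $\psi_\vartheta$ is finite everywhere, this is the divergence $D_{\gamma_\vartheta}(G,P)$ of [2]. Let $\mathcal I=\min_\vartheta\mathcal I_\vartheta$. The minimum exists because $\gamma_\vartheta(y)\ge0$ is lower semicontinuous in $\vartheta$, and hence so is $\mathcal I_\vartheta(G)$, by Fatou's lemma. Let $\tilde{\mathcal I}$ be the largest convex lower semicontinuous minorant of $\mathcal I$.

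We shall use three elementary facts.

**(F1)** The tilted distribution $e^{\tau y-\psi_\vartheta(\tau)}F_\vartheta$ has mean $\psi'_\vartheta(\tau)$, which increases from $a$ to $b$, and variance $\psi''_\vartheta(\tau)>0$. Since $y^2\le e^y+e^{-y}$,

$$\psi''_\vartheta(\tau)\le e^{\psi_\vartheta(\tau+1)-\psi_\vartheta(\tau)}+e^{\psi_\vartheta(\tau-1)-\psi_\vartheta(\tau)}.$$

Thus $\psi''_\vartheta(\tau)$ is bounded on compact subsets of $\Theta\times\mathbb R$. Consequently $\psi'_\vartheta(\tau)$ is a locally uniform limit of difference quotients, and is jointly continuous.

**(F2)** If $Z$ is compact and $u$ is continuous on $Z\times V$, then $P_n(u(z,\cdot))\to P(u(z,\cdot))$ uniformly in $z$. Indeed, the functions $u(z,\cdot)$ form a compact subset of $C(V)$, which has a finite $\epsilon$-net for each $\epsilon>0$.

**(F3)** For $h\in C(V)$ let

$$L_n(\vartheta,h)=\nu_n(h)-P_n(\psi_\vartheta(h)).$$

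Then $e^{nL_n(\vartheta,h)}F_\vartheta^{\otimes n}$ is a p.m. Under it the $Y_i$ are independent, with means $\psi'_\vartheta(h(t_i))$ and variances $\psi''_\vartheta(h(t_i))$.

### B. The dual problem

Put $c_0=P(g_0\varphi)\in\mathcal K$ and $s(v)=\inf_{c\in\mathcal K}\langle v,c\rangle$. The function $s$, which may take the value $-\infty$, is concave, positively homogeneous and upper semicontinuous. Call $\lambda:\mathbb R^k\to\mathbb R$ *admissible* if it is strictly convex, $\lambda(0)=0$, and $\lambda(v)-\langle v,c_0\rangle\to\infty$ as $\|v\|\to\infty$.

The first lemma is a simple case of Fenchel duality, cf. [10]. Both lemmas are proved in Appendix A.

**Lemma II.1:** (a) If $\lambda$ is admissible, $s-\lambda$ has a unique maximizer $v$. Suppose that finite convex functions $\lambda_j$ with $\lambda_j(0)=0$ converge to $\lambda$ locally uniformly. Then $s-\lambda_j$ has a maximizer $v_j$ for large $j$, and $v_j\to v$, $\max(s-\lambda_j)\to\max(s-\lambda)$.

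(b) If $\lambda:\mathbb R^k\to\mathbb R$ is any differentiable function and $v$ maximizes $s-\lambda$, then

$$\nabla\lambda(v)\in\mathcal K,\qquad\langle v,\nabla\lambda(v)\rangle=s(v).$$

Now set

$$\ell_\vartheta(v)=P(\psi_\vartheta(\varphi_v)),\qquad\ell(v)=\max_{\vartheta\in\Theta}\ell_\vartheta(v),\qquad G_{\vartheta,v}=\psi'_\vartheta(\varphi_v)\,P,$$

so that $G_{\vartheta,v}(\varphi)=\nabla\ell_\vartheta(v)$. We have $\gamma_\vartheta(y)\ge\tau y-\psi_\vartheta(\tau)$, with equality exactly when $y=\psi'_\vartheta(\tau)$. Integration gives

$$\mathcal I_\vartheta(G)\ge G(\varphi_v)-\ell_\vartheta(v),\quad\text{with equality iff }G=G_{\vartheta,v}. \tag{II.1}$$

**Lemma II.2:** The functions $\ell_\vartheta$ and $\ell$ are admissible. Let $v_\vartheta$ maximize $s-\ell_\vartheta$, and put

$$m_\vartheta=s(v_\vartheta)-\ell_\vartheta(v_\vartheta),\qquad G_\vartheta=G_{\vartheta,v_\vartheta}.$$

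Then $v_\vartheta$, $m_\vartheta$ and $G_\vartheta$ are continuous in $\vartheta$. With $m=\min_\vartheta m_\vartheta$ and $\Theta_0=\{\vartheta:m_\vartheta=m\}$, the minimizers of $\mathcal I$ on $S$ form the non-empty compact set

$$M=\{G_\vartheta:\vartheta\in\Theta_0\}.$$

## III. Limit theorems for exchangeable amplitudes

Let $A_n$ be the event $\nu_n(\varphi)\in\mathcal K$. Let $\mathcal R_n$ be the set of p.m.'s $Q$ on $\mathbb R^n$ under which $\nu_n(\varphi)$ has an expectation belonging to $\mathcal K$. Let $Q_n^{MEM}$ minimize the I-divergence $D(Q\|F_n)$ over $\mathcal R_n$. The two estimates are

$$G_n^{Bay}=E[\nu_n\mid A_n],\qquad G_n^{MEM}=E_{Q_n^{MEM}}[\nu_n].$$

A sequence *accumulates in* a set $C$ if each subsequence has a further subsequence converging to a point of $C$. A sequence of p.m.'s *accumulates on* $C$ if it accumulates in the set of p.m.'s carried by $C$. The convex hull of $M$ is understood as the set of all mixtures of its elements, that is, the closed convex hull. This is also its meaning in [2]; see the remark following Theorem IV.2 and Appendix D.2 there.

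**Theorem III.1:** Assume (H1), (H3), (CQ) and $\operatorname{Int}\mathcal K\ne\emptyset$. Then $F_n(A_n)>0$ for large $n$, and for every $f\in C(V)$

$$E[m_T-m\mid A_n]\to0,\qquad E\big[\,|\nu_n(f)-G_T(f)|\ \big|\ A_n\big]\to0. \tag{III.1}$$

The conditional distribution of $\nu_n$ given $A_n$ accumulates on the compact set $M$ of minimizers of $\mathcal I$ on $S$, and $G_n^{Bay}$ accumulates in the convex hull of $M$.

**Theorem III.2:** Assume (H1), (H3) and (CQ). Then $Q_n^{MEM}$ exists and is unique for large $n$, and $G_n^{MEM}$ accumulates in the set of minimizers of $\tilde{\mathcal I}$ on $S$. If $v^*$ is the maximizer of $s-\ell$, every accumulation point has the form $\int G_{\vartheta,v^*}\,d\rho(\vartheta)$, with $\rho$ a p.m. on

$$\Theta^*=\{\vartheta:\ell_\vartheta(v^*)=\ell(v^*)\}.$$

The proofs are in Appendices B and C.

*Remarks:*

i) The last sentence of Theorem III.1 is Theorem IV.1 of [2]. Theorem IV.2 of [2] is contained in the case $\mathcal K=\{c\}$ of Theorem III.2.

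ii) The weak topology of $\mathcal M(V)$ need not be metrizable, but nothing is lost by using subsequences. In each case the limits found below lie in a compact set, namely a continuous image of the set of p.m.'s on $\Theta_0$ or $\Theta^*$. The sequence is then eventually in every neighborhood of that set. Hence it is relatively compact and has no cluster point outside that set.

*Example:* Let $\mu$ be uniform on $\{-1,1\}$ and let $F_\vartheta$ be Gaussian with mean $\vartheta$ and variance 1. Take $\varphi=1$ and $\mathcal K=[-\delta,\delta]$, $0<\delta<1$. Then $G_\vartheta=\vartheta\delta P$ and $M=\{-\delta P,\delta P\}$. By symmetry $G_n^{Bay}=0\notin M$, so the convex hull is needed. Further, $Q_n^{MEM}=F_n$ and $G_n^{MEM}=0$, which minimizes $\tilde{\mathcal I}$ on $S$ but not $\mathcal I$.

## Appendices

### A. Proof of Lemmas II.1 and II.2

*Proof of Lemma II.1:* (a) Choose $R>0$ such that $\lambda(w)-\langle w,c_0\rangle\ge1$ for $\|w\|=R$. For large $j$, the convex function $\lambda_j-\langle\cdot,c_0\rangle$ is positive on this sphere. As it vanishes at 0, it is also positive outside the sphere. Since $s\le\langle\cdot,c_0\rangle$, the upper semicontinuous function $s-\lambda_j$ is negative for $\|w\|\ge R$, while it is 0 at the origin. It therefore has a maximizer $v_j$, and $\|v_j\|<R$. In the same way $s-\lambda$ has a maximizer $v$, unique by strict concavity.

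Along any subsequence on which $v_j$ converges, say to $w$,

$$(s-\lambda)(w)\ge\limsup\,(s-\lambda_j)(v_j)\ge\liminf\,(s-\lambda_j)(v_j)\ge\lim\,(s-\lambda_j)(v)=(s-\lambda)(v).$$

Hence $w=v$, and both convergence claims follow.

(b) Note that $s(v)$ is finite, because $s(0)=0$. For $w\in\mathbb R^k$ and $r>0$ we have $s(v+rw)\ge s(v)+rs(w)$, so maximality gives $rs(w)\le\lambda(v+rw)-\lambda(v)$. Dividing by $r$ and letting $r\downarrow0$, we get $s(w)\le\langle w,\nabla\lambda(v)\rangle$ for all $w$. As $\mathcal K$ is closed and convex, $\nabla\lambda(v)\in\mathcal K$. The second claim holds because $r\mapsto rs(v)-\lambda(rv)$, $r>0$, is maximal at $r=1$. ∎

*Proof of Lemma II.2:* By (H1), $P(\varphi_u\neq0)>0$ for $u\ne0$. Hence the Hessian $P(\psi''_\vartheta(\varphi_v)\varphi\varphi^{\top})$ of $\ell_\vartheta$ is positive definite. For $u\neq0$, the derivative of $r\mapsto\ell_\vartheta(ru)-\langle ru,c_0\rangle$ is $P\big(\varphi_u[\psi'_\vartheta(r\varphi_u)-g_0]\big)$. By monotone convergence and (CQ), as $r\to\infty$ it increases to

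$$\int_{\varphi_u>0}\varphi_u\,(b-g_0)\,dP+\int_{\varphi_u<0}|\varphi_u|\,(g_0-a)\,dP\ \in(0,+\infty].$$

Thus the convex function $\ell_\vartheta-\langle\cdot,c_0\rangle$ tends to infinity on every ray from 0. Its sublevel sets are therefore bounded, since an unbounded closed convex set containing 0 contains such a ray. So $\ell_\vartheta$ is admissible. The function $\ell$ dominates $\ell_\vartheta$ and is an attained maximum of strictly convex functions, so it is admissible too.

If $\vartheta_j\to\vartheta$, then $\ell_{\vartheta_j}\to\ell_\vartheta$ locally uniformly by (H3). Lemma II.1(a) gives the continuity of $v_\vartheta$ and $m_\vartheta$, and (F1) gives that of $G_\vartheta$.

By Lemma II.1(b), $G_\vartheta\in S$ and $G_\vartheta(\varphi_{v_\vartheta})=s(v_\vartheta)$. For any $G\in S$, (II.1) gives

$$\mathcal I_\vartheta(G)\ge G(\varphi_{v_\vartheta})-\ell_\vartheta(v_\vartheta)\ge m_\vartheta,$$

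with equality throughout iff $G=G_\vartheta$. Minimizing over $\vartheta$ identifies $M$. It is compact as a continuous image of $\Theta_0$. ∎

### B. Proof of Theorem III.1

*B.1. The probability of the condition.* We first show that

$$\liminf_{n\to\infty}\frac1n\log F_n(A_n)\ge-m. \tag{B.1}$$

Fix $r>m$ and any $\vartheta$ with $m_\vartheta<r$. The map $\nabla\ell_\vartheta$ is open, since its derivative is everywhere invertible. It sends $v_\vartheta$ into $\mathcal K$, which is the closure of $\operatorname{Int}\mathcal K$. Moreover, $\langle v,\nabla\ell_\vartheta(v)\rangle-\ell_\vartheta(v)$ equals $m_\vartheta$ at $v=v_\vartheta$. Hence some $v$ near $v_\vartheta$ satisfies

$$c:=\nabla\ell_\vartheta(v)\in\operatorname{Int}\mathcal K,\qquad\langle v,c\rangle-\ell_\vartheta(v)<r.$$

Under the p.m. $W_n=e^{nL_n(\vartheta,\varphi_v)}F_\vartheta^{\otimes n}$, the vector $\nu_n(\varphi)$ has mean $P_n(\varphi\,\psi'_\vartheta(\varphi_v))\to c$ and covariance $O(1/n)$, by (F3). Chebyshev's inequality gives $\nu_n(\varphi)\to c$ in $W_n$-probability, and hence also $L_n(\vartheta,\varphi_v)\to\langle v,c\rangle-\ell_\vartheta(v)$. Therefore

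$$e^{nr}F_\vartheta^{\otimes n}(A_n)\ge W_n\big(A_n\cap\{L_n(\vartheta,\varphi_v)\le r\}\big)\to1.$$

By Fatou's lemma, $\liminf e^{nr}F_n(A_n)\ge\mu\{\vartheta:m_\vartheta<r\}$. This is positive, because the set is open and non-empty. Letting $r\downarrow m$ proves (B.1).

*B.2. The main inequality.* Fix $f\in C(V)$ and $0<\epsilon\le1$, and put

$$h_\vartheta^\pm=\varphi_{v_\vartheta}\pm\epsilon f,\qquad Z_n=\max\{L_n(T,h_T^+),\,L_n(T,h_T^-)\}.$$

The variable $Z_n$ is integrable, being bounded in absolute value by a constant times $1+\frac1n\sum|Y_i|$. By (F3), applied conditionally on $T$, each of the two variables $e^{nL_n(T,h_T^\pm)}$ has expectation 1. Hence $Ee^{nZ_n}\le2$, and Jensen's inequality and (B.1) give

$$E[Z_n\mid A_n]\le\frac1n\log E[e^{nZ_n}\mid A_n]\le\frac1n\log\frac2{F_n(A_n)}\le m+o(1). \tag{B.2}$$

On the other hand, (F2), Taylor's formula and (F1) give

$$P_n(\psi_\vartheta(h_\vartheta^\pm))\le\ell_\vartheta(v_\vartheta)\pm\epsilon G_\vartheta(f)+C\epsilon^2+o(1).$$

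Here $C$ does not depend on $\vartheta$, $\epsilon$ or $n$, and $o(1)$ is uniform in $\vartheta$, because $v_\vartheta$ is continuous on the compact set $\Theta$. On $A_n$ we have $\nu_n(\varphi_{v_T})\ge s(v_T)$, by the definition of $s$. Choosing the better of the two signs, we obtain on $A_n$

$$Z_n\ge m_T+\epsilon\,|\nu_n(f)-G_T(f)|-C\epsilon^2-o(1), \tag{B.3}$$

with a deterministic $o(1)$. Together, (B.2) and (B.3) yield

$$\limsup_{n\to\infty}E\big[\,(m_T-m)+\epsilon\,|\nu_n(f)-G_T(f)|\ \big|\ A_n\big]\le C\epsilon^2. \tag{B.4}$$

Both summands are non-negative. The two expectations in (III.1) therefore have upper limits at most $C\epsilon^2$ and $C\epsilon$, respectively. Letting $\epsilon\downarrow0$ proves (III.1).

*B.3. Accumulation points.* Let $\pi_n$ be the conditional distribution of $T$ given $A_n$. As $\Theta$ is compact metric, every subsequence has a further one along which $\pi_n$ converges to a p.m. $\pi$. We take limits along the latter.

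The first part of (III.1) gives $\int(m_\vartheta-m)\,d\pi=0$, so $\pi(\Theta_0)=1$. The second part gives, for every $f\in C(V)$,

$$G_n^{Bay}(f)=\int G_\vartheta(f)\,d\pi_n(\vartheta)+o(1)\to\int G_\vartheta(f)\,d\pi(\vartheta).$$

Thus $G_n^{Bay}$ converges to a mixture of elements of $M$.

Finally, let $\Phi$ be a bounded continuous function on $\mathcal M(V)$, and let $\eta>0$. The continuous function $(\vartheta,H)\mapsto|\Phi(G_\vartheta+H)-\Phi(G_\vartheta)|$ vanishes on $\Theta\times\{0\}$. By compactness of $\Theta$, it is less than $\eta$ on $\Theta\times N$ for some weak neighborhood $N$ of 0. We may take $N$ to be defined by finitely many test functions, so (III.1) gives $\Pr(\nu_n-G_T\in N\mid A_n)\to1$. As $\eta$ is arbitrary,

$$E[\Phi(\nu_n)\mid A_n]=\int\Phi(G_\vartheta)\,d\pi_n(\vartheta)+o(1)\to\int\Phi(G_\vartheta)\,d\pi(\vartheta).$$

Hence the conditional distribution of $\nu_n$ converges to the image of $\pi$ under $\vartheta\mapsto G_\vartheta$, which is a p.m. on $M$. ∎

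### C. Proof of Theorem III.2

*C.1. The minimizing distribution.* The functions

$$\lambda_n(v)=\frac1n\log Ee^{n\nu_n(\varphi_v)}=\frac1n\log\int e^{nP_n(\psi_\vartheta(\varphi_v))}d\mu(\vartheta)$$

are finite, convex and differentiable, and they vanish at 0. By (F2), $\lambda_n(v)$ differs by $o(1)$ from the logarithm of the $L_n(\mu)$ norm of the continuous function $\vartheta\mapsto e^{\ell_\vartheta(v)}$. Since $\mu$ has full support, this norm tends to the maximum, so $\lambda_n(v)\to\ell(v)$. Pointwise convergence of finite convex functions on $\mathbb R^k$ to a finite limit is locally uniform ([10], Theorem 10.8). By Lemma II.1, for large $n$ there are $v_n\to v^*$ such that

$$c_n:=\nabla\lambda_n(v_n)\in\mathcal K,\qquad\langle v_n,c_n\rangle\le\langle v_n,c\rangle\quad\text{for all }c\in\mathcal K. \tag{C.1}$$

Let $Q_n=e^{n[\nu_n(\varphi_{v_n})-\lambda_n(v_n)]}F_n$. Then $E_{Q_n}\nu_n(\varphi)=c_n$, so $Q_n\in\mathcal R_n$, and $D(Q_n\|F_n)=n[\langle v_n,c_n\rangle-\lambda_n(v_n)]$ is finite. For any $Q\in\mathcal R_n$, (C.1) gives

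$$D(Q\|F_n)=D(Q\|Q_n)+n\big[\langle v_n,E_Q\nu_n(\varphi)\rangle-\lambda_n(v_n)\big]\ge D(Q\|Q_n)+D(Q_n\|F_n).$$

Hence $Q_n$ is the unique minimizer $Q_n^{MEM}$.

*C.2. Passage to the limit.* The distribution $Q_n$ is the mixture of the product measures $e^{nL_n(\vartheta,\varphi_{v_n})}F_\vartheta^{\otimes n}$ with respect to the p.m.

$$d\rho_n(\vartheta)=\exp\big(n[P_n(\psi_\vartheta(\varphi_{v_n}))-\lambda_n(v_n)]\big)\,d\mu(\vartheta).$$

The bracket converges to $\ell_\vartheta(v^*)-\ell(v^*)$ uniformly in $\vartheta$. For each $\eta>0$, the $\rho_n$-measure of the open set $\{\vartheta:\ell_\vartheta(v^*)<\ell(v^*)-\eta\}$ therefore tends to 0. Hence every subsequence has a further one along which $\rho_n$ converges to a p.m. $\rho$ on $\Theta^*$. Along the latter, (F1)–(F3) give for every $f\in C(V)$

$$G_n^{MEM}(f)=\int P_n\big(f\,\psi'_\vartheta(\varphi_{v_n})\big)\,d\rho_n(\vartheta)\to G^*(f),\qquad G^*:=\int G_{\vartheta,v^*}\,d\rho(\vartheta).$$

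*C.3. Optimality.* Consider the continuous affine functional

$$J(G)=G(\varphi_{v^*})-\ell(v^*).$$

Since $c_n=G_n^{MEM}(\varphi)\to G^*(\varphi)$, taking limits in (C.1) shows that $G^*$ belongs to $S$ and minimizes $J$ there.

By (II.1), $J\le\mathcal I$, and hence $J\le\tilde{\mathcal I}$. For $\vartheta\in\Theta^*$, the equality case of (II.1) gives

$$\tilde{\mathcal I}(G_{\vartheta,v^*})\le\mathcal I_\vartheta(G_{\vartheta,v^*})=J(G_{\vartheta,v^*}).$$

So the closed convex set $\{G:\tilde{\mathcal I}(G)\le J(G)\}$ contains these measures. It also contains $G^*$, which is a limit of their finite convex combinations. Consequently, for every $G\in S$,

$$\tilde{\mathcal I}(G^*)\le J(G^*)\le J(G)\le\tilde{\mathcal I}(G).\qquad∎$$
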